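# Duality with polynomial multipliers for multiobjective optimization problems with D.C. constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiobjective problems on a compact convex set, with lower semicontinuous convex objective functions and finitely many lower semicontinuous D.C. constraints whose concave parts are finite functions of $n$ linear forms. The known theory attaches a separate convex dual to each linearization of the constraints. We merge these duals into one, whose multipliers are polynomials of degree $2r$ in the coefficients of the linearization. Weak duality then holds on the whole feasible set. Without smoothness or a constraint qualification, the new dual loses no more than a relaxation of the constraints by $O(n^2/r^2)$ times the size of the concave part. For $r\ge n\ge5$ this is optimal up to an absolute constant. For polynomial data the method produces sums of squares. It shows that Lasserre's hierarchy converges at the rate $O(N^{-2})$ in the degree $N$ whenever the quadratic module is Archimedean and the Mangasarian-Fromovitz condition holds at the global minimizers. A problem in three variables shows that this exponent is exact.

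**Key words:** Multiobjective optimization, D.C. constraints, Conjugate duality, Polynomial multipliers, Lasserre hierarchy

## 1. Introduction

A set described by D.C. inequalities is a union of convex pieces, one for each linearization of the concave parts. Martinez-Legaz and Volle [15] based a scalar duality theory on this fact, and Boţ and Wanka [7] carried it over to multiobjective problems. The outcome in [7] is a family of dual problems, each of which gives lower bounds only on its own piece. To bound the whole problem one must solve all of them, and their solutions need not depend continuously on the linearization.

The aim of this paper is to replace the family by one dual problem with finitely many variables and to determine how much is lost. The ground set is compact, and the constraints are written with a common finite concave part depending on $n$ linear forms. We let the multipliers be polynomials of degree $2r$ in the slope and the intercept of the linearization. Theorem 4.2 shows that the resulting dual is at least as strong as the primal problem with constraints relaxed by

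$$\varepsilon_r=\frac{n(n+1)}{(r+1)(r+n+1)}\,B,$$

where $B$ bounds the error of linearizing the concave part. This quantity does not depend on the convex data or on the numbers of objectives and constraints. Theorem 5.1 shows that, for $r\ge n\ge5$, it has the right order in both $r$ and $n$.

Dual variables of this kind are decision rules in the sense of robust optimization (see [5] for polynomial rules and [18] for their use in convex maximization). Our construction averages the multipliers of the convex pieces, with a weight that is a polynomial in the Fenchel-Young gap. An integration by parts removes the first order error, even for nonsmooth data. This use of the divergence theorem was suggested by the construction of barycentric coordinates in [12]. Choosing the weight from an extreme zero of an orthogonal polynomial is a known device (cf. [8], [10]).

In the last section we treat polynomial data and Lasserre's hierarchy [13]. For relaxations of degree $N$, the rate $O(N^{-2})$ is known on the sphere [10] and the ball [19]. If products of constraints are admitted, it is also known on the simplex [19] and the cube [14]. For general sets satisfying a constraint qualification, the best rates known to us are $O(N^{-1/10})$ ([3], improving [2]) and, with products of constraints, $O(N^{-1})$ [22]. On the cube without products, [4] proves $O(N^{-1})$ and a lower bound of order $N^{-8}$. Finite convergence holds under stronger, second order conditions [16]. For Archimedean descriptions we prove the rate $O(N^{-2})$ under the Mangasarian-Fromovitz condition at the global minimizers, and we give a matching example. The kernels of [10], [14], [19] act on the objective function and have to be adapted to the feasible set. Ours acts on the multipliers, and one kernel serves all feasible sets.

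## 2. The problem and its convex pieces

Let $X$ be a real Hausdorff locally convex space and $C\subseteq X$ a non-empty compact convex set. Let $f_1,\dots,f_k,g_1,\dots,g_m:C\to\mathbb R$ be convex and lower semicontinuous, $\pi:X\to\mathbb R^n$ linear and continuous, and $h:\mathbb R^n\to\mathbb R$ convex. We study the problem

$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}f(x),\qquad \mathcal A=\{x\in C:\ c_i(x):=g_i(x)-h(\pi x)\le0,\ i=1,\dots,m\},$$

where $f=(f_1,\dots,f_k)^T$. We also write $g=(g_1,\dots,g_m)^T$. Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm, and $|q|$ is the sum of the components of a vector $q\ge0$.

**REMARK 2.1** Constraints $g_i-h_i\circ\pi\le0$ with different convex functions $h_i:\mathbb R^n\to\mathbb R$ can be put in this form. Take $h=\sum_lh_l$ and replace $g_i$ by $g_i+\sum_{l\ne i}h_l\circ\pi$. The functions $c_i$ do not change. The pieces and duals below refer to this common decomposition.

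**DEFINITION 2.1** ([11]) *A point $\bar x\in\mathcal A$ is efficient if no $x\in\mathcal A$ satisfies $f(x)\le f(\bar x)$ and $f(x)\ne f(\bar x)$. It is properly efficient if, in addition, there is an $M>0$ with the following property: whenever $x\in\mathcal A$ and $f_i(x)<f_i(\bar x)$, some $j$ satisfies $f_i(\bar x)-f_i(x)\le M(f_j(x)-f_j(\bar x))$.*

Fix a compact convex set $\Omega\subseteq\mathbb R^n$ with non-empty interior that contains $\pi(C)$. Put $S=\partial h(\Omega)$ and, for $s\in S$,

$$\ell_s(u)=s^Tu-h^*(s),\qquad \hat s=(s,h^*(s))\in\mathbb R^{n+1}.$$

Here $h^*$ is the conjugate of $h$. We have $\ell_s\le h$, with equality at $u$ exactly when $s\in\partial h(u)$. The graph of $\partial h$ over $\Omega$ is compact, hence so is $\hat S=\{\hat s:s\in S\}$. As in [15] and [7],

$$\mathcal A=\bigcup_{s\in S}\mathcal A_s,\qquad \mathcal A_s=\{x\in C:\ g_i(x)-\ell_s(\pi x)\le0,\ i=1,\dots,m\}.$$

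Fix a number $B>0$ such that

$$0\le h(u)-\ell_s(u)\le B\qquad(u\in\Omega,\ s\in S),\tag{1}$$

and, for integers $r\ge0$, put

$$\varepsilon_r=\frac{n(n+1)}{(r+1)(r+n+1)}\,B.\tag{2}$$

For $\varepsilon\ge0$ the upper image of the relaxed problem is

$$\mathcal U(\varepsilon)=\{y\in\mathbb R^k:\ \text{some }x\in C\text{ satisfies }f(x)\le y\text{ and }\max_ic_i(x)\le\varepsilon\},$$

and we write $\mathcal U=\mathcal U(0)$. The minimum

$$\Psi(y,\varepsilon)=\min_{x\in C}\ \max_{i,j}\,\{f_j(x)-y_j,\ c_i(x)-\varepsilon\}$$

is attained, so $y\notin\mathcal U(\varepsilon)$ if and only if $\Psi(y,\varepsilon)>0$. Since $\Psi$ is Lipschitz,

$$\mathcal U\ \text{ is closed and }\ \mathcal U=\bigcap_{\varepsilon>0}\mathcal U(\varepsilon).\tag{3}$$

We shall use the following theorem of the alternative.

**PROPOSITION 2.1** ([9]) *If the maximum of finitely many real convex functions is non-negative on a convex set, then some convex combination of them is non-negative on that set.*

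## 3. An averaging inequality for the tangents of a convex function

In this section we show that every $\ell_s$ lies, up to $\varepsilon_r$, below an average of the tangents of $h$ with weights that are polynomial in $\hat s$. We begin with an estimate in one variable.

**LEMMA 3.1** *Let $a>0$ and let $r\ge0$ be an integer. There are a number $\theta\in(0,1)$ and a real polynomial $p$ of degree $r$, with $p(1)\neq0$, such that*

$$\int_0^1t^{a-1}(t-\theta)p(t)^2\,dt=0,\qquad \frac{\theta}{1-\theta}\le\frac{a(a+1)}{(r+1)(r+a+1)}.$$

*Proof.* Put $l=r+1$. The orthogonal polynomial of degree $l$ for the weight $t^{a-1}$ on $[0,1]$ is the Jacobi polynomial ([21], Section 4.21)

$$J(t)={}_2F_1(-l,l+a;a;t)=1-e_1t+e_2t^2-\dots,$$

$$e_1=\frac{l(l+a)}a,\qquad e_2=\frac{l(l-1)(l+a)(l+a+1)}{2a(a+1)}.$$

Its zeros $t_1<\dots<t_l$ lie in $(0,1)$. Take $\theta=t_1$ and $p(t)=J(t)/(t-\theta)$. The integral vanishes because $J$ is orthogonal to $p$. Moreover,

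$$\frac1\theta\ge\frac{\sum_it_i^{-2}}{\sum_it_i^{-1}}=e_1-\frac{2e_2}{e_1}=1+\frac{l(l+a)}{a(a+1)}.\qquad\square$$

**THEOREM 3.1** *For every $r\ge0$ there is a polynomial $W$ of degree at most $2r$, positive on $[0,B]$, such that for all $s\in S$ and $z\in\Omega$*

$$\int_\Omega W\big(h(u)-\ell_s(u)\big)\,\big[\ell_{\nabla h(u)}(z)+\varepsilon_r-\ell_s(z)\big]\,du\ge0.\tag{4}$$

*Here $\nabla h(u)$ exists for almost every $u$.*

*Proof.* Apply Lemma 3.1 with $a=n$ and define

$$G_0(\tau)=\tau^{-n}\int_0^\tau t^{n-1}(\theta-t)p(t)^2\,dt=\tau^{-n}\int_\tau^1t^{n-1}(t-\theta)p(t)^2\,dt.$$

The first expression shows that $G_0$ is a polynomial of degree $2r+1$. The second shows that $G_0>0$ on $[\theta,1)$ and $G_0(1)=0$. Differentiating $\tau^nG_0(\tau)$ gives

$$-\tau G_0'(\tau)=nG_0(\tau)+(\tau-\theta)p(\tau)^2.\tag{5}$$

The right-hand side is positive on $[\theta,1]$, since $p(1)\ne0$.

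Put $\varepsilon=B\theta/(1-\theta)\le\varepsilon_r$. The map $t\mapsto(t+\varepsilon)/(B+\varepsilon)$ carries $[0,B]$ onto $[\theta,1]$. Let

$$G(t)=G_0\Big(\frac{t+\varepsilon}{B+\varepsilon}\Big),\qquad W=-G'.$$

By (5),

$$W(t)>0,\qquad (t+\varepsilon_r)W(t)\ge nG(t)\ge0\qquad(0\le t\le B).\tag{6}$$

Now fix $s\in S$ and $z\in\Omega$, and put $D=h-\ell_s$. This function is Lipschitz on $\Omega$ and has values in $[0,B]$ there, by (1). At every point of differentiability,

$$\ell_{\nabla h(u)}(z)-\ell_s(z)=D(u)+\nabla D(u)^T(z-u).$$

The Lipschitz vector field $V(u)=G(D(u))(u-z)$ satisfies, almost everywhere,

$$\operatorname{div}V(u)=nG(D(u))+W(D(u))\,\nabla D(u)^T(z-u).$$

By (6), the integrand in (4) is therefore at least $\operatorname{div}V$. If $\nu$ denotes the outer unit normal of $\Omega$, the divergence theorem gives

$$\int_\Omega\operatorname{div}V\,du=\int_{\partial\Omega}G(D(u))\,(u-z)^T\nu(u)\,d\mathcal H^{n-1}(u).$$

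This is non-negative, because $G(D)\ge0$ and $z$ belongs to the convex set $\Omega$. $\square$

## 4. Duality with polynomial multipliers for the multiobjective problem

For $s\in S$, $\lambda\in\operatorname{int}(\mathbb R^k_+)$ and $q\in\mathbb R^m_+$, the dual function of the problem of minimizing $\lambda^Tf$ over $\mathcal A_s$ is

$$\begin{aligned}\Phi_s(\lambda,q)&=\inf_{x\in C}\big\{\lambda^Tf(x)+q^Tg(x)-|q|\,\ell_s(\pi x)\big\}\\&=|q|\,h^*(s)-(\lambda^Tf+q^Tg)^*(|q|\,\pi^*s).\end{aligned}$$

In the conjugate, $\lambda^Tf+q^Tg$ is extended by $+\infty$ outside $C$. Unlike [7], we do not split this conjugate, so no continuity of $f$ is needed. We introduce the dual problem

$$(D_r)\qquad\operatorname*{v-max}_{(y,\lambda,q)\in\mathcal B_r}y.$$

The set $\mathcal B_r$ consists of all triples of a vector $y\in\mathbb R^k$ and polynomial maps $\lambda:\mathbb R^{n+1}\to\mathbb R^k$, $q:\mathbb R^{n+1}\to\mathbb R^m$ of degree at most $2r$ such that

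$$\lambda(\hat s)\in\operatorname{int}(\mathbb R^k_+),\qquad q(\hat s)\ge0,\qquad\lambda(\hat s)^Ty\le\Phi_s(\lambda(\hat s),q(\hat s))\qquad(s\in S).\tag{7}$$

For fixed $y$, this is a semi-infinite convex system in the coefficients of $\lambda$ and $q$. Let $\mathcal D_r$ be the set of objective values $y$ of feasible triples, and let $\mathcal D=\bigcup_r\mathcal D_r$.

Weak duality now holds for all feasible points at once.

**THEOREM 4.1** *If $x\in\mathcal A$, $y\in\mathcal D$ and $f(x)\le y$, then $f(x)=y$.*

*Proof.* Let $(y,\lambda,q)\in\mathcal B_r$ and choose $s\in\partial h(\pi x)$. Then $\ell_s(\pi x)=h(\pi x)$, and (7) gives

$$\lambda(\hat s)^Ty\le\lambda(\hat s)^Tf(x)+\sum_iq_i(\hat s)c_i(x)\le\lambda(\hat s)^Tf(x).\tag{8}$$

All components of $\lambda(\hat s)$ are positive, so the assertion follows. $\square$

The main theorem requires no constraint qualification.

**THEOREM 4.2** *Under the assumptions of Section 2, for every $r\ge0$,*

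$$\mathbb R^k\setminus\mathcal U(\varepsilon_r)\ \subseteq\ \mathcal D_r\ \subseteq\ \mathbb R^k\setminus\operatorname{int}\mathcal U.$$

*Proof.* The second inclusion follows from Theorem 4.1. For the first, let $y\notin\mathcal U(\varepsilon_r)$ and put $\gamma=\Psi(y,\varepsilon_r)>0$.

We first choose multipliers for the single pieces. Fix $s\in S$. Since $\ell_s\le h$, the maximum of the convex functions $f_j-y_j$ and $g_i-\ell_s\circ\pi-\varepsilon_r$ is at least $\gamma$ on $C$. By Proposition 2.1, some convex combination of them is at least $\gamma$ on $C$. These functions are bounded below, so we can make all coefficients positive while keeping the combination at least $\gamma/2$. Divide by the sum of the last $m$ coefficients. This gives $\lambda^0\in\operatorname{int}(\mathbb R^k_+)$ and $q^0\ge0$ with $|q^0|=1$ such that

$$(\lambda^0)^T(f(x)-y)+(q^0)^Tg(x)\ge\ell_s(\pi x)+\varepsilon_r+\gamma/2\qquad(x\in C).$$

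Without the term $\gamma/2$, the same pair works on a neighborhood of $\hat s$ in $\hat S$. By compactness, finitely many pairs suffice for all of $S$. To each $u\in\Omega$ at which $h$ is differentiable, assign the first of these pairs whose neighborhood contains $\hat s$ for $s=\nabla h(u)$. We obtain a measurable map $u\mapsto(\lambda_u,q_u)$ with finitely many values, such that $|q_u|=1$ and

$$\lambda_u^T(f(x)-y)+q_u^Tg(x)\ge\ell_{\nabla h(u)}(\pi x)+\varepsilon_r\qquad(x\in C).\tag{9}$$

Next we average. With $W$ from Theorem 3.1, define

$$\big(\lambda(s,t),q(s,t)\big)=\int_\Omega W\big(h(u)+t-s^Tu\big)\,(\lambda_u,q_u)\,du.$$

These are polynomial maps of degree at most $2r$ in $(s,t)\in\mathbb R^{n+1}$. For $(s,t)=\hat s\in\hat S$ the weight equals $W(h(u)-\ell_s(u))>0$, so the sign conditions in (7) hold. Since $|q_u|=1$, the integral of the weight is $|q(\hat s)|$. Hence, by (9) and (4), every $x\in C$ satisfies

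$$\begin{aligned}&\lambda(\hat s)^T(f(x)-y)+q(\hat s)^Tg(x)-|q(\hat s)|\,\ell_s(\pi x)\\&\qquad\ge\int_\Omega W\big(h(u)-\ell_s(u)\big)\big[\ell_{\nabla h(u)}(\pi x)+\varepsilon_r-\ell_s(\pi x)\big]du\ \ge\ 0.\end{aligned}$$

Thus $(y,\lambda,q)\in\mathcal B_r$. $\square$

To express the loss in terms of objective values we use the following condition.

$$(CQ)\quad\Big|\ \text{There is a }\kappa>0\text{ such that }\mathcal U(\varepsilon)+\kappa\varepsilon\mathbf 1\subseteq\mathcal U\text{ for all }\varepsilon>0.$$

It holds, for instance, if $X$ is normed, $f$ is Lipschitz on $C$, and $\operatorname{dist}(\cdot,\mathcal A)$ is bounded on $C$ by a multiple of $\max\{0,c_1,\dots,c_m\}$. The next theorem gives asymptotic strong duality and converse duality.

**THEOREM 4.3**

(a) *If $\bar x$ is efficient and $t>0$, then $f(\bar x)-t\mathbf 1\in\mathcal D_r$ for all sufficiently large $r$.*

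(b) *If $(CQ)$ holds, then $f(\bar x)-t\mathbf 1\in\mathcal D_r$ for every efficient $\bar x$ and every $t>\kappa\varepsilon_r$.*

(c) *Every Pareto-maximal element of $\mathcal D$ equals $f(\bar x)$ for a properly efficient solution $\bar x$ of $(P)$.*

*Proof.* (a) By efficiency, $f(\bar x)-t\mathbf 1\notin\mathcal U$. By (3), this point lies outside $\mathcal U(\varepsilon_r)$ for large $r$, and Theorem 4.2 applies.

(b) If $f(\bar x)-t\mathbf 1\in\mathcal U(\varepsilon_r)$, then $f(\bar x)-(t-\kappa\varepsilon_r)\mathbf 1\in\mathcal U$, contrary to efficiency. Theorem 4.2 applies again.

(c) By (3) and Theorem 4.2, the open set $\mathbb R^k\setminus\mathcal U$ is contained in $\mathcal D$. A maximal element $y$ of $\mathcal D$ therefore lies in $\mathcal U$. By Theorem 4.1, $y=f(\bar x)$ for an efficient $\bar x$.

Take $(y,\lambda,q)\in\mathcal B_r$. Let $x\in\mathcal A$ satisfy $f_i(x)<f_i(\bar x)$, and let $s\in\partial h(\pi x)$. By (8), some $j$ satisfies

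$$\lambda_i(\hat s)\,(f_i(\bar x)-f_i(x))\le k\,\lambda_j(\hat s)\,(f_j(x)-f_j(\bar x)).$$

The quotients $\lambda_j/\lambda_i$ are bounded on the compact set $\hat S$, so $\bar x$ is properly efficient. $\square$

**REMARK 4.1** Let $k=1$ and $\mathcal A\neq\emptyset$, and let $v(b)$ be the optimal value under the constraints $c_i\le b$, where $b\ge0$. By Theorem 4.2, the optimal value of the corresponding dual lies between $v(b+\varepsilon_r)$ and $v(b)$. A monotone function is differentiable almost everywhere. So, even without $(CQ)$, the duality gap is $O(r^{-2})$ for almost every $b\ge0$.

## 5. The duality gap for a problem with reverse convex constraints

We show that neither the power of $r$ nor the power of $n$ in (2) can be improved. The example is a problem of finding a largest empty ball. Its number of constraints depends on $n$ and $r$.

**THEOREM 5.1** *Let $k\ge1$, $n\ge5$ and $r\ge1$. There is a problem $(P)$ with linear $f$, affine $g$, $h=\|\cdot\|^2$ and $B=4$, which has efficient solutions and satisfies $(CQ)$ with $\kappa=1$, such that for every efficient $\bar x$*

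$$f(\bar x)-t\mathbf 1\in\mathcal D_r\quad\Longrightarrow\quad t\ge\frac{(n-2)(n-4)}{(2r+n)^2}.$$

*For $r\ge n$ the last quantity is at least $\varepsilon_r/360$.*

*Proof.* All integrals in this proof are over the unit sphere of $\mathbb R^n$. Put $\omega=(n-2)/2$. Let $\zeta$ be the largest node of the Gauss rule with $r+1$ nodes for the weight $(1-t^2)^{\omega-1/2}$ on $[-1,1]$. By the recurrence for Gegenbauer polynomials ([21], Section 4.7), the nodes are the eigenvalues of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $b_1,\dots,b_r>0$, where

$$4b_j^2=1-\frac{\omega(\omega-1)}{(j+\omega)(j+\omega-1)}.$$

Since $\omega>1$, these entries increase with $j$. Hence $\zeta\le2b_r$, and

$$1-\zeta^2>\frac{(n-2)(n-4)}{(2r+n)^2}.\tag{10}$$

Let $w$ be a polynomial of degree at most $2r$ that is non-negative on the sphere, and let $e$ be a unit vector. On the sphere, the average of $w$ over the rotations fixing $e$ is a polynomial in $e^Tu$ of degree at most $2r$, non-negative on $[-1,1]$. The distribution of $e^Tu$ is proportional to the weight above. The Gauss rule has positive coefficients and is exact up to degree $2r+1$, so $\int w\,e^Tu\le\zeta\int w$. Consequently, for every $a\in\mathbb R^n$,

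$$\int w\,\|u-a\|^2\ge(1-2\zeta\|a\|+\|a\|^2)\int w\ge(1-\zeta^2)\int w.\tag{11}$$

Let $\Omega$ be the closed unit ball, and let $a_1,\dots,a_m$ be a $\delta$-net of $\Omega$, where $0<\delta\le1$. Take $C=\Omega\times[-2,0]$, $\pi(u,z)=u$, $f(u,z)=z\mathbf 1$ and

$$g_i(u,z)=2a_i^Tu-\|a_i\|^2-z,\qquad\text{so that}\qquad c_i(u,z)=-\|u-a_i\|^2-z.$$

Here $h(u)-\ell_s(u)=\|u-s/2\|^2\le4$. If $(u,z)\in C$ satisfies $c_i\le\varepsilon$ for all $i$, then $(u,\min\{z+\varepsilon,0\})\in\mathcal A$. Thus $(CQ)$ holds with $\kappa=1$. The efficient points are the minimizers of $z$ over $\mathcal A$, and the minimum $v$ lies in $[-\delta^2,0]$.

Suppose $(\tau\mathbf 1,\lambda,q)\in\mathcal B_r$. We claim that $\tau\le\zeta^2-1$. By Theorem 4.1 we have $\tau\le0$, and we may assume $\tau>-2$. For $\|u\|=1$ and $s=2u$ we have $\hat s=(2u,1)$, and (7) gives

$$|\lambda(2u,1)|\,(z-\tau)\ge\sum_iq_i(2u,1)\,(\|u-a_i\|^2+z)\qquad(-2\le z\le0).$$

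The choice $z=-2$ shows that $q(2u,1)\ne0$. Now choose $z=\tau$, integrate, and apply (11) to each $q_i(2u,1)$. We obtain

$$0\ge(1-\zeta^2+\tau)\int|q(2u,1)|,$$

which proves the claim. Hence $v-\tau\ge1-\zeta^2-\delta^2$. By (10), this gives the first assertion when $\delta$ is small.

For $r\ge n\ge5$ we have $(2r+n)^2\le9r^2$, $\varepsilon_r\le4n(n+1)/r^2$ and $10(n-2)(n-4)\ge n(n+1)$. The last assertion follows. $\square$

## 6. The case of polynomial data

For general convex data we make no claim that (7) can be checked efficiently. For polynomial data the same averaging yields certificates that can be sought by semidefinite programming.

In this section $C$ is the closed unit ball of $\mathbb R^n$. The functions $f_j$ and $c_i$ are polynomials of degree at most $d$, where $d\ge1$, and the $f_j$ need not be convex. On $C$ every polynomial is D.C. with concave part $-L\|x\|^2$ for large $L$. Linearizing this part at $u$ adds $L\|x-u\|^2$ to the polynomial.

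Let $\mathcal Q^0_N$ be the cone of all polynomials $\sigma_0+\sigma_1(1-\|x\|^2)$, where $\sigma_0,\sigma_1$ are sums of squares and both summands have degree at most $N$. Then $\mathcal Q^0_N\,\mathcal Q^0_{N'}\subseteq\mathcal Q^0_{N+N'}$. For a polynomial $p=\sum_\alpha p_\alpha x^\alpha$ put

$$L(p)=\sum_\alpha|\alpha|\,2^{|\alpha|}\,|p_\alpha|,\qquad p^u(x)=p(u)+\nabla p(u)^T(x-u).$$

Note that $L$ is a seminorm which ignores the constant term.

**LEMMA 6.1**

(a) *$1\pm x^\beta\in\mathcal Q^0_{2|\beta|}$ for every monomial $x^\beta$.*

(b) *If $\deg p\le d$ and $\|u\|\le2$, then $L(p)\|x-u\|^2\pm(p-p^u)\in\mathcal Q^0_{2d}$.*

(c) *A convex polynomial of degree at most two that is non-negative on $C$ belongs to $\mathcal Q^0_2$.*

(d) *An orthogonally invariant polynomial of degree at most $2l$ that is non-negative on $C$ belongs to $\mathcal Q^0_{2l}$.*

*Proof.* We have $1-x_i^2\in\mathcal Q^0_2$, and telescoping gives $1-x^{2\beta}\in\mathcal Q^0_{2|\beta|}$. For polynomials $R_1,R_2$,

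$$R_1^2+R_2^2\pm2R_1R_2x^\beta=(R_1\pm R_2x^\beta)^2+R_2^2(1-x^{2\beta}).$$

With $R_1=R_2=1$ this gives (a). With $R_1=\xi_a$ and $R_2=\xi_b$, where $\xi=x-u$, it gives

$$\|\xi\|^2\pm\xi_a\xi_bx^\beta\in\mathcal Q^0_{2|\beta|+2}.\tag{12}$$

Expand a monomial of degree $l$ as $\prod_{i=1}^l(u_{a_i}+\xi_{a_i})$. Its Taylor remainder consists of the terms containing at least two factors from $\xi$. Group these by the positions $i<j$ of the first two such factors. Each group equals $\xi_{a_i}\xi_{a_j}x_{a_{j+1}}\cdots x_{a_l}$ times a number of modulus at most $2^{j-2}$. Since $\sum_{j=2}^l(j-1)2^{j-2}\le l2^l$, assertion (b) follows from (12).

In (c), Lagrange duality gives a $\mu\ge0$ such that the polynomial minus $\mu(1-\|x\|^2)$ is non-negative on $\mathbb R^n$. A non-negative quadratic is a sum of squares.

In (d), the polynomial has the form $R(\|x\|^2)$ with $R\ge0$ on $[0,1]$. By the theorem of Lukács ([21], Section 1.21), $R(t)$ equals $R_1^2+t(1-t)R_2^2$ or $tR_1^2+(1-t)R_2^2$, with summands of degree at most $\deg R$. Substitute $t=\|x\|^2$. $\square$

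Put

$$\eta_r=\frac{9n(n+2)}{4(r+1)^2}.$$

**PROPOSITION 6.1** *Let $p_1,\dots,p_l$ be polynomials of degree at most $d$ with $L(p_i)\le L$ and $\max_ip_i\ge0$ on $C$. For every $r\ge0$ there are sums of squares $w_1,\dots,w_l$ of degree at most $4r$ such that, with $\sigma=\sum_iw_i$,*

$$\sum_iw_ip_i+2L\eta_r\in\mathcal Q^0_{4r+2d},\qquad1-\sigma\in\mathcal Q^0_{4r},\qquad\sigma-1+\eta_r\in\mathcal Q^0_{4r}.$$

*Proof.* Fix $u$ with $\|u\|\le2$. By Lemma 6.1(b), the convex polynomial $p_i^u+L\|x-u\|^2$ majorizes $p_i$ on $C$. By Proposition 2.1 there is a vector $\omega(u)$ in the unit simplex such that

$$\sum_i\omega_i(u)p_i^u+L\|x-u\|^2\ge0\quad\text{on }C.$$

The pairs $(u,\omega)$ with this property form a compact set, so the lexicographically smallest choice of $\omega(u)$ is Borel measurable. Parts (b) and (c) of Lemma 6.1 give

$$\sum_i\omega_i(u)p_i+2L\|x-u\|^2\in\mathcal Q^0_{2d}.\tag{13}$$

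Take $p$ and $\theta$ from Lemma 3.1 with $a=n/2$. Let $K(\xi)$ be the positive multiple of $p(\|\xi\|^2/9)^2$ with $\int_{\|\xi\|\le3}K=1$. Polar coordinates and the substitution $t=\|\xi\|^2/9$ yield

$$\int_{\|\xi\|\le3}K(\xi)\|\xi\|^2\,d\xi=9\theta\le\eta_r.\tag{14}$$

Define

$$w_i(x)=\int_{\|u\|\le2}K(x-u)\,\omega_i(u)\,du,\qquad\mu(x)=\int_{\|u\|\le2}K(x-u)\,\|x-u\|^2\,du.$$

In a finite-dimensional space, the integral of an integrable map with values in a convex cone belongs to that cone. Hence the $w_i$ are sums of squares. For the same reason, multiplying (13) by $K(x-u)$ and integrating gives

$$\sum_iw_ip_i+2L\mu\in\mathcal Q^0_{4r+2d}.\tag{15}$$

The polynomials $\mu$ and $\sigma(x)=\int_{\|u\|\le2}K(x-u)\,du$ are orthogonally invariant. For $x\in C$, the set $\{x-u:\|u\|\le2\}$ contains the unit ball and lies in the ball of radius $3$. By (14),

$$\mu\le\eta_r,\qquad1-\eta_r\le\sigma\le1\qquad\text{on }C.$$

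Lemma 6.1(d) gives the two assertions about $\sigma$, and also $\eta_r-\mu\in\mathcal Q^0_{4r+2}$. Adding $2L(\eta_r-\mu)$ to (15) finishes the proof. $\square$

The first consequence is a semidefinite counterpart of Theorem 4.2.

**THEOREM 6.1** *Let $L>0$ bound all $L(f_j)$ and $L(c_i)$, let $\eta_r<1/2$, and put $\varepsilon=4L\eta_r$. If no $x\in C$ satisfies $f(x)\le y+\varepsilon\mathbf 1$ and $\max_ic_i(x)\le\varepsilon$, then there are sums of squares $\lambda_j,q_i$ of degree at most $4r$ with*

$$\sum_j\lambda_j(f_j-y_j)+\sum_iq_ic_i-1\in\mathcal Q^0_{4r+2d}.$$

*Conversely, any such relation implies that no $x\in\mathcal A$ satisfies $f(x)\le y$.*

*Proof.* Apply Proposition 6.1 to the polynomials $f_j-y_j-\varepsilon$ and $c_i-\varepsilon$, and call the resulting weights $\lambda_j$ and $q_i$. Adding $\varepsilon(\sigma-1+\eta_r)$ to the first relation of the proposition gives

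$$\sum_j\lambda_j(f_j-y_j)+\sum_iq_ic_i-2L\eta_r(1-2\eta_r)\in\mathcal Q^0_{4r+2d}.$$

Divide by $2L\eta_r(1-2\eta_r)>0$. The converse follows by evaluating at $x$. $\square$

From now on $k=1$, $\mathcal A\ne\emptyset$ and $v=\min_{\mathcal A}f$. Let $\mathcal Q_N$ consist of the polynomials $R-\sum_i\sigma_ic_i$, where $R\in\mathcal Q^0_N$ and the $\sigma_i$ are sums of squares with $\deg(\sigma_ic_i)\le N$. Lasserre's lower bound of degree $N$ is

$$v_N=\sup\{t:\ f-t\in\mathcal Q_N\}\le v.$$

With $c^+=\max\{0,c_1,\dots,c_m\}$ and $\rho\ge0$, put $\varphi(\rho)=\min_C(f+\rho c^+)\le v$. Recall that the Mangasarian-Fromovitz condition holds at a feasible point if, in some direction, all constraints active there have negative derivative. The constraint $\|x\|^2-1\le0$ is counted among them.

**THEOREM 6.2**

(a) *For all $\rho\ge0$ and $r\ge0$,*

$$v_{4r+2d}\ \ge\ \varphi(\rho)-\frac{7n(n+2)}{(r+1)^2}\Big(L(f)+\rho\max_iL(c_i)\Big).$$

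(b) *If $\varphi(\rho)=v$ for some $\rho$, then $v-v_N=O(N^{-2})$. This is the case when the Mangasarian-Fromovitz condition holds at every global minimizer.*

*Proof.* (a) Put $L=L(f)+\rho\max_iL(c_i)$, $p_0=f-\varphi(\rho)$ and $p_i=p_0+\rho c_i$ for $i=1,\dots,m$. The maximum of $p_0,\dots,p_m$ is non-negative on $C$. By Proposition 6.1,

$$\sigma p_0+\rho\sum_{i=1}^mw_ic_i+2L\eta_r\in\mathcal Q^0_{4r+2d},\qquad\text{hence}\qquad\sigma p_0+2L\eta_r\in\mathcal Q_{4r+2d}.$$

Let $F=\sum_{\alpha\ne0}|f_\alpha|$. Then $\varphi(\rho)\le v\le f(0)+F$ and $2F\le L(f)$. By Lemma 6.1(a), $f-f(0)+F\in\mathcal Q^0_{2d}$, and therefore $p_0+L(f)\in\mathcal Q^0_{2d}$. In the identity

$$p_0+(2L+L(f))\eta_r=(\sigma p_0+2L\eta_r)+(1-\sigma)(p_0+L(f))+L(f)(\sigma-1+\eta_r)$$

each of the three terms on the right belongs to $\mathcal Q_{4r+2d}$. Thus $v_{4r+2d}\ge\varphi(\rho)-3L\eta_r$, which implies (a).

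(b) The first statement follows from (a), since $v_N$ is non-decreasing in $N$. For the second, suppose that $\varphi(\rho)<v$ for all $\rho$, and let $x_\rho$ minimize $f+\rho c^+$ over $C$. Then $f(x_\rho)<v$ and $c^+(x_\rho)\to0$ as $\rho\to\infty$. So a subsequence converges to a global minimizer $\bar x$.

By Robinson's theorem [17], the Mangasarian-Fromovitz condition yields a constant $\kappa_1$ with $\operatorname{dist}(x,\mathcal A)\le\kappa_1c^+(x)$ for $x\in C$ near $\bar x$. Let $\kappa_2$ be a Lipschitz constant of $f$ on $C$. Far along the subsequence, $f(x_\rho)\ge v-\kappa_1\kappa_2c^+(x_\rho)$. For $\rho\ge\kappa_1\kappa_2$ this gives $\varphi(\rho)\ge v$, a contradiction. $\square$

**REMARK 6.1** The ball need not be one of the given constraints. Suppose only that the quadratic module is Archimedean, that is, $R^2-\|x\|^2=\sigma_0-\sum_i\sigma_ic_i$ for some $R>0$ and some sums of squares $\sigma_i$. Enlarge $R$ so that the ball constraint is inactive on the feasible set, and rescale to $R=1$. Substituting this identity into a certificate raises its degree by at most a constant. Hence Theorem 6.2(b) holds for every Archimedean description. In particular, it applies to every polynomial on the cube described by $x_i^2-1\le0$, $i=1,\dots,n$.

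It remains to show that the exponent in Theorem 6.2(b) is exact. We use a problem in which no single multiplier satisfies the second order condition, a phenomenon known from [1]. Markov's inequality was used for lower bounds in [20] and [4]. The example in [20] has a gap of order at least $N^{-2}$, but it violates the Mangasarian-Fromovitz condition.

Let $a_1,a_2,a_3\in\mathbb R^2$ be the unit vectors at angles $0^\circ$, $60^\circ$, $120^\circ$, and put $Q_i(u)=3(a_i^Tu)^2-2\|u\|^2$. Consider the problem with D.C. constraints

$$(P_0)\qquad\min\{z:\ Q_i(u)-z\le0,\ i=1,2,3,\quad\|u\|^2+z^2\le1\}.$$

Every line through the origin makes an angle of at most $30^\circ$ with one of the lines $\mathbb Ra_i$. Hence $\max_iQ_i(u)\ge\|u\|^2/4$. The origin is therefore the only minimizer, and $v=0$. The Mangasarian-Fromovitz condition holds there, in the direction of increasing $z$.

**THEOREM 6.3** *For $(P_0)$ and every $N\ge2$ one has $v-v_N\ge(2\cdot10^5N^2)^{-1}$. Hence $v-v_N$ has the exact order $N^{-2}$.*

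*Proof.* Put $\xi=1/(200N)$ and $\varepsilon=\xi^2/5$, and suppose that $v_N>-\varepsilon$. Then $z+\varepsilon\in\mathcal Q_N$. So there are non-negative polynomials $\sigma_i$ of degree at most $N$ with

$$z+\varepsilon\ge\sum_{i=1}^3\sigma_i(u,z)\,(z-Q_i(u))\qquad\text{on the unit ball}.\tag{16}$$

Let $s_i=\sigma_i(0,\varepsilon)$. Each $Q_i$ has trace $-1$, so there is a unit vector $e\in\mathbb R^2$ with

$$\sum_is_i\big(Q_i(e)+\tfrac12\big)\le0.\tag{17}$$

Define $P_i(\alpha,\beta)=\sigma_i(\alpha e,\,2\alpha^2+\varepsilon+\beta)-1$. For $|\alpha|\le1/4$ and $0\le\beta\le1/2$, the point $(u,z)=(\alpha e,2\alpha^2+\varepsilon+\beta)$ lies in the unit ball and satisfies

$$z-Q_i(u)\ge z-\alpha^2\ge(z+\varepsilon)/2>0.$$

By (16), $|P_i|\le1$ on this rectangle.

The polynomial $P_i$ has degree at most $2N$ in $\alpha$ and at most $N$ in $\beta$. Bernstein's inequality ([6], Section 5.1) gives

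$$|\partial_\alpha P_i(\alpha,0)|\le2N(1/16-\alpha^2)^{-1/2}\le10N\qquad(|\alpha|\le1/8).$$

Markov's inequality on $[0,1/2]$, applied $l$ times, gives $|\partial_\beta^lP_i(\xi,0)|\le(4N^2)^l$. By Taylor's formula, for every real $\beta$,

$$|P_i(\xi,\beta)-P_i(0,0)|\le10N\xi+\exp(4N^2|\beta|)-1.$$

Take $\beta=-2.7\,\xi^2$, which corresponds to the point $(u,z)=(\xi e,-\xi^2/2)$ of the unit ball. At this point the last estimate gives $|\sigma_i-s_i|\le0.06$. Moreover, $|z-Q_i(u)|\le1.5\,\xi^2$, and $\sum_is_i(z-Q_i(u))\ge0$ by (17). Now (16) yields

$$-0.3\,\xi^2=z+\varepsilon\ge-3\cdot0.06\cdot1.5\,\xi^2=-0.27\,\xi^2,$$

a contradiction. The matching upper bound is Theorem 6.2(b). $\square$
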